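\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{algorithm,algorithmic}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Critical Radius: The Limit of Parameter-Agnostic\\ Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LightSAM is a Sharpness-Aware Minimization (SAM) optimizer that runs AdaGrad-Norm in both the perturbation step and the descent step. On losses with bounded curvature, it converges for every perturbation radius $\rho$ and learning rate $\eta$. In this paper, we determine how far this property extends. It holds whenever the curvature grows sublinearly with the gradient norm, and it fails at linear growth, i.e., under $(L_0,L_1)$-smoothness. In that class, for small $\eta$, we find the largest safe radius up to absolute constants. For almost sure convergence it is $\Theta(1/(\eta L_1^2))$, whatever the noise level. Above this radius, LightSAM climbs a helix forever on a positive, noiseless loss in three dimensions. For convergence in expectation it is smaller by a factor of order $\ln(1+\sqrt{D_1})/\sqrt{D_1}$, where $D_1$ is the multiplicative noise constant. This loss is caused by the two separate accumulators of LightSAM: the perturbation can hide rare samples from the descent step. Adding the two accumulators in the descent step removes the factor, and the resulting radius is again tight.
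\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{harpness-Aware} Minimization (SAM) \cite{foret} trains a model with gradients taken at adversarially perturbed weights. The perturbation often improves generalization, but its radius $\rho$ has to be chosen along with the learning rate $\eta$. Classical convergence results restrict both values in terms of constants that the user does not know \cite{andriushchenko,sun}.

Cheng et al. \cite{cheng} remove these restrictions with LightSAM. Its basic version, LightSAM-I, normalizes the perturbation and the descent step by two AdaGrad-Norm accumulators. Under $L$-smoothness and affine noise variance, they obtain the rate $O(\ln T/T^{1/4})$ for all $(\eta,\rho)$, and therefore call the method parameter-agnostic.

Bounded curvature is a strong requirement for neural networks. A common replacement is $(L_0,L_1)$-smoothness \cite{zhang}, which allows $\|\nabla^2 f\|\le L_0+L_1\|\nabla f\|$. In this class AdaGrad-Norm itself needs a small learning rate \cite{wang,faw23}. This fact says nothing about the radius, which is the parameter that SAM adds. The known analysis of SAM in this class keeps every perturbation shorter than $1/L_1$ \cite{oikonomou}, while the perturbation of LightSAM may be as long as $\rho$ and shrinks only through its accumulator. This leads to the question:
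\begin{center}
\textit{Once the learning rate is safe, how large can the radius of LightSAM be?}
\end{center}

The two natural guesses are that every radius works, or that $\rho$ must be $O(1/L_1)$. We show that both are wrong. Our contributions are the following.
\begin{itemize}
\item We construct a positive loss on $\R^3$, without noise, on which LightSAM-I diverges exponentially once $\eta\rho L_1^2$ exceeds an absolute constant (Theorem \ref{th1}). Below another absolute constant it converges almost surely at every noise level (Theorem \ref{th2}).
\item We construct a finite sum on $\R^2$ on which the expected gradient norm diverges already when $\eta\rho L_1^2$ is of order $\ln(1+\sqrt{D_1})/\sqrt{D_1}$ (Theorem \ref{th3}). This order is tight, including the logarithm (Theorem \ref{th4}).
\item We show that coupling the two accumulators, at no extra gradient cost, restores the radius $\Theta(1/(\eta L_1^2))$ in expectation.
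\item We deduce that, among concave bounds $\|\nabla^2 f\|\le\ell(\|\nabla f\|)$, LightSAM-I is parameter-agnostic exactly when $\ell$ is sublinear (Corollary \ref{co2}).
\end{itemize}

\section{Related Work}

\subsection{Sharpness-Aware Minimization.}
Andriushchenko \& Flammarion \cite{andriushchenko} analyze unnormalized SAM, and AdaSAM \cite{sun} makes the learning rate adaptive. Si \& Yun \cite{si} show that a fixed radius can prevent exact convergence, and Adly \& Le \cite{adly} study such error floors together with vanishing perturbations. The work closest to our setting is by Oikonomou \& Loizou \cite{oikonomou}. They show that unnormalized SAM can diverge on a quartic and propose CS-SAM, which divides both steps by $L_0+L_1\|\nabla f\|$. Their rates are deterministic and require perturbations shorter than $(\ln 2)/L_1$. They also prove that a length $O(1/L_1)$ is necessary to keep the relative change of the gradient bounded by a constant. Our results show that convergence does not need such a bound.

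\subsection{Adaptive Optimizer.}
Ward et al. \cite{ward}, Faw et al. \cite{faw22} and Wang et al. \cite{wang} prove that untuned AdaGrad-Norm converges on $L$-smooth losses. Under $(L_0,L_1)$-smoothness, \cite{wang} and \cite{faw23} prove convergence for small learning rates and give counterexamples for large ones. Jin et al. \cite{jin} obtain lower bounds in expectation for Adam by conditioning on a run in which a rare corrective gradient never appears. None of these methods has a perturbation step. We borrow the division into good and bad iterations from \cite{faw22,faw23}, the passage from a weighted gradient sum to a rate from \cite{wang}, and the use of rare corrective gradients from \cite{faw23,jin}.

\subsection{Parameter-Agnostic Optimization.}
H\"ubler et al. \cite{hubler} show that normalized SGD with momentum and decaying steps is parameter-agnostic under $(L_0,L_1)$-smoothness, at a cost exponential in $L_1$. Li et al. \cite{li} introduce the general curvature bounds $\ell$ used in Corollary \ref{co2}. To our knowledge, no earlier work gives matching bounds on the radius of a SAM-type method under $(L_0,L_1)$-smoothness. Table \ref{tab} compares the results.

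\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\caption{Safe and unsafe radii. The last three rows assume a small $\eta$, omit absolute constants, and use $\Gamma=\ln(1+\sqrt{D_1})/\sqrt{D_1}$.}
\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Algorithm & Smoothness & Convergence & Proved safe & Proved unsafe\\
\hline
LightSAM-I \cite{cheng} & $L$ & in expectation & every $\rho$ & --\\
CS-SAM \cite{oikonomou} & $(L_0,L_1)$ & noiseless & length $<(\ln2)/L_1$ & --\\
\hline
LightSAM-I (this work) & $(L_0,L_1)$ & almost sure & $\rho\lesssim 1/(\eta L_1^2)$ & $\rho\gtrsim 1/(\eta L_1^2)$\\
LightSAM-I (this work) & $(L_0,L_1)$ & in expectation & $\rho\lesssim \Gamma/(\eta L_1^2)$ & $\rho\gtrsim \Gamma/(\eta L_1^2)$\\
Coupled variant (this work) & $(L_0,L_1)$ & both & $\rho\lesssim 1/(\eta L_1^2)$ & $\rho\gtrsim 1/(\eta L_1^2)$\\
\hline
\end{tabular}
\end{table}

\section{Methodology}
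We first fix the setting. We then treat almost sure convergence and convergence in expectation, each with a counterexample followed by a matching guarantee.

\subsection{Problem Setup}
We consider
\[
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f(x,i),\qquad f^*:=\inf f>-\infty .
\]
Algorithm \ref{alg} with $\chi=0$ is LightSAM-I of \cite{cheng}. We call the case $\chi=1$ the \emph{coupled variant}. It normalizes the descent step by the sum of the two accumulators of LightSAM-I.

\begin{algorithm}[t]
\caption{LightSAM-I ($\chi=0$) and its coupled variant ($\chi=1$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1$, $\epsilon>0$, $u_0=\epsilon^2$, $v_0=(1+\chi)\epsilon^2$, radius $\rho>0$, learning rate $\eta>0$.
\FOR{$t=1,2,\dots$}
\STATE Draw $\xi_t$ uniformly from $\{1,\dots,n\}$, independently of the past;
\STATE $s_t=\nabla f(x_t,\xi_t)$, \quad $u_t=u_{t-1}+\|s_t\|^2$, \quad $w_t=x_t+\rho s_t/\sqrt{u_t}$;
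\STATE $g_t=\nabla f(w_t,\xi_t)$, \quad $v_t=v_{t-1}+\|g_t\|^2+\chi\|s_t\|^2$, \quad $x_{t+1}=x_t-\eta g_t/\sqrt{v_t}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}[$(L_0,L_1)$-smoothness]\label{as1}
There are $L_0\ge0$ and $L_1>0$ such that each $h\in\{f,f(\cdot,1),\dots,f(\cdot,n)\}$ is differentiable and satisfies
\[
\|\nabla h(y)-\nabla h(x)\|\le\big(L_0/L_1+\|\nabla h(x)\|\big)\big(e^{L_1\|y-x\|}-1\big),\qquad\forall x,y\in\R^d .
\]
\end{assumption}

\begin{assumption}[Affine noise variance]\label{as2}
There are $D_0\ge0$ and $D_1\ge1$ such that $\E_\xi\|\nabla f(x,\xi)\|^2\le D_0+D_1\|\nabla f(x)\|^2$ for all $x$.
\end{assumption}

For $h\in C^2$, Assumption \ref{as1} follows from $\|\nabla^2h\|\le L_0+L_1\|\nabla h\|$ by Gr\"onwall's inequality; see \cite{vankov}. We impose it on $f$ as well as on the samples because averaging need not preserve it. If the samples are $L$-smooth, as in \cite{cheng}, it holds with $L_0=L$ and every $L_1>0$.

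\textbf{Notations.} $\E_t$ is the expectation given $\xi_1,\dots,\xi_{t-1}$. We write $c_0=1/2400$ and
\[
G_t=\|\nabla f(x_t)\|,\quad \bar G_T=\frac1T\sum_{t=1}^TG_t,\quad
\Gamma=\frac{\ln(1+\sqrt{D_1})}{\sqrt{D_1}},\quad
r_T=\sqrt{\frac{(1+\sqrt{D_0T})\ln(e+D_0T)}{T}} .
\]
Thus $r_T=O(\sqrt{\ln T}/T^{1/4})$, and $r_T=T^{-1/2}$ if $D_0=0$. Our counterexamples exist for every $\epsilon>0$. They have $L_0=D_0=0$, so they also satisfy the assumptions for all larger values of these constants.

\subsection{Critical Radius for Almost Sure Convergence}
\textbf{Technical Challenge.} A long perturbation can reverse the gradient, but the accumulator soon shortens it. To keep it long, the gradients must grow geometrically. On a loss that is bounded below, this forces the loss at $w_t$ to grow too, although every step is a descent direction at $w_t$. A convergence proof faces the opposite difficulty: $g_t$ and $s_t$ may differ in direction and by a factor $e^{\rho L_1}$ in length, so individual iterations need not descend.

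\begin{theorem}\label{th1}
There is an absolute constant $C_1$ with the following property. Let $\chi\in\{0,1\}$, $\eta L_1\le1$ and $\eta\rho L_1^2\ge C_1$. Then there are a $C^\infty$ function $f:\R^3\to(0,\infty)$ with $\|\nabla^2f\|\le L_1\|\nabla f\|$, a point $x_1$ and a number $\tau>0$ such that Algorithm \ref{alg} with $n=1$ satisfies $G_t=e^{(t-1)\tau}G_1>0$ for all $t$.
\end{theorem}

\begin{theorem}\label{th2}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\chi\in\{0,1\}$, $\eta L_1\le c_0$ and $\eta\rho L_1^2\le c_0$. For every $\delta>0$ there is an event $\Omega_\delta$ of probability at least $1-\delta$ such that $\E[\one_{\Omega_\delta}\bar G_T]=O(r_T)$. Moreover, $\bar G_T=O(\ln^2T/T^{1/4})$ almost surely.
\end{theorem}

The example in Theorem \ref{th1} can be neither one-dimensional nor convex when $\eta$ is small.

\begin{proposition}\label{pr1}
Let Assumption \ref{as1} hold, $n=1$ and $\eta L_1\le c_0$. If $d=1$ or $f$ is convex, then $\bar G_T=O(T^{-1/2})$ for every $\rho$.
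\end{proposition}

\begin{remark}
The constants in our rates depend on the instance and the parameters, and an exponential dependence on $\rho L_1$ is unavoidable. Take $f(x)=e^x$, $x_1=0$ and $\epsilon=1$. The iterates decrease, so $u_t\ge(t+1)s_t^2$. Hence $g_1=e^{\rho/\sqrt2}$, while $g_t\le e^{\rho/\sqrt3}$ for $t\ge2$. Every step after the first is at most $\eta e^{-\rho/8}$, and $G_t\ge e^{-2\eta}$ for all $t\le e^{\rho/8}$.
\end{remark}

We outline the arguments here. The appendices contain the complete proofs.

\begin{IEEEproof}[Proof Sketch]
For Theorem \ref{th1}, we build a loss that is multiplied by $e^\tau$ under a screw motion of angle $\tau$. The points $x_t$ and $w_t$ follow helices on opposite sides of the axis, so a direction that descends at $w_t$ carries $x_t$ upward. Gradient growth at rate $\tau$ makes the step of order $\eta\sqrt\tau$ and the perturbation of order $\rho\sqrt\tau$. The geometry needs the lengths $\tau/L_1$ and $1/L_1$. Multiplying the two relations gives $\eta\rho L_1^2\asymp1$.

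For Theorem \ref{th2}, we compare the growth of the loss with the growth of both accumulators through the potential $(f(x_t)-f^*+\kappa)^q/(u_{t-1}v_{t-1})$. It decreases in conditional expectation except at certain risky iterations. A bounded submartingale shows that only finitely many iterations are risky.
\end{IEEEproof}

\subsection{Critical Radius for Convergence in Expectation}
The guarantee of \cite{cheng} is in expectation. For this criterion, noise lowers the critical radius.

\begin{theorem}\label{th3}
There is an absolute constant $C_2$ with the following property. Let $\chi=0$, $D_1\ge1$, $\eta L_1\sqrt{D_1}\le1$ and $\eta\rho L_1^2\ge C_2\Gamma$. Then there are an instance with $d\le3$ and $f>0$ that satisfies Assumptions \ref{as1} and \ref{as2} with $L_0=D_0=0$, a point $x_1$ and a number $c>0$ such that $\E\bar G_T\ge ce^{cT}$ for all $T$.
\end{theorem}

\begin{theorem}\label{th4}
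Let Assumptions \ref{as1} and \ref{as2} hold, and let $\eta L_1\sqrt{D_1}\le c_0$. Then $\E\bar G_T=O(r_T)$ in each of the cases
\[
\text{(a) }\chi=0\text{ and }\eta\rho L_1^2\le c_0\Gamma,\qquad\qquad
\text{(b) }\chi=1\text{ and }\eta\rho L_1^2\le c_0 .
\]
\end{theorem}

Fix $\eta$, $\epsilon$ and the constants in the assumptions. Let $\rho_{\rm as}$ be the supremum of the radii for which $\bar G_T\to0$ almost surely on every instance and from every $x_1$. Define $\rho_{\rm ex}$ in the same way with $\E\bar G_T\to0$. The four theorems give the following.

\begin{corollary}\label{co1}
If $\eta L_1\sqrt{D_1}\le c_0$, then LightSAM-I has
\[
\rho_{\rm as}=\Theta\Big(\frac1{\eta L_1^2}\Big),\qquad
\rho_{\rm ex}=\Theta\Big(\frac{\ln(1+\sqrt{D_1})}{\sqrt{D_1}\,\eta L_1^2}\Big).
\]
For the coupled variant, both radii are $\Theta(1/(\eta L_1^2))$. All implied constants are absolute.
\end{corollary}

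\begin{corollary}\label{co2}
Let $\ell:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. Consider the $C^2$ instances that satisfy Assumption \ref{as2} and $\|\nabla^2h\|\le\ell(\|\nabla h\|)$ for $h=f$ and for every sample loss. If $\ell(r)=o(r)$, then LightSAM-I has $\E\bar G_T=O(r_T)$ for all $\eta$ and $\rho$. Otherwise, for every $\eta$ and all sufficiently large $\rho$, it diverges on some instance.
\end{corollary}
\begin{IEEEproof}
In the first case, every $L_1>0$ admits an $L_0$ with $\ell(r)\le L_0+L_1r$. Choose $L_1$ small and apply Theorem \ref{th4}. In the second case, $\ell(r)/r$ decreases to a positive limit. Thus $\ell(r)\ge L_1r$ for some $L_1\in(0,1/\eta]$, and Theorem \ref{th1} applies.
\end{IEEEproof}

A constant $\ell$ is the bounded-curvature setting of \cite{cheng}.

\begin{IEEEproof}[Proof Sketch of Theorems \ref{th3} and \ref{th4}]
We use $n\asymp D_1$ samples. All but two push the iterate uphill. The two rare samples have gradients about $n$ times larger and correct the mean. During the climb, a rare sample produces a perturbation of length about $\eta\rho L_1\sqrt n$, and its gradient decays exponentially along this perturbation. When the length reaches $(\ln n)/L_1$ up to a constant, the correction disappears from $g_t$. This gives $\eta\rho L_1^2\asymp\ln n/\sqrt n$. For the guarantee, we treat perturbations longer than $\ln(1+\sqrt{D_1})/L_1$ as exceptional events. With this cutoff, the potential above is a supermartingale at every iteration.
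\end{IEEEproof}

\textbf{Discussion.} In Theorem \ref{th3} the rare samples may be drawn at their usual frequency. They dominate $u_t$ but barely affect $v_t$, so the descent step does not slow down. The coupled variant enters them in $v_t$ as well, which explains Theorem \ref{th4}(b). In this example the mean loss is positive, but the common sample losses are unbounded below, as the assumptions of \cite{cheng} permit.

\section{Conclusion}
We have located the point at which LightSAM-I stops being parameter-agnostic. Sublinear curvature growth allows all parameters. At linear growth, the critical radius is inversely proportional to the learning rate, and its order depends on the mode of convergence and on whether the accumulators are coupled. We have not optimized the absolute constants or the conditions on $\eta$ alone. The noiseless planar case, the value of $\rho_{\rm ex}$ for non-negative sample losses, and the coordinate-wise versions of LightSAM remain open.

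\appendices

\section{Useful Inequalities}\label{appA}
\textbf{Rescaling.} For $\lambda>0$, replace every loss $h$ by $\lambda h(\cdot/\lambda)$ and $(x_1,\eta,\rho)$ by $(\lambda x_1,\lambda\eta,\lambda\rho)$. The iterates are multiplied by $\lambda$. The gradients and $(D_0,D_1)$ are unchanged, and $(L_0,L_1)$ becomes $(L_0/\lambda,L_1/\lambda)$.

In this appendix and in Appendix \ref{appC}, we therefore take $L_1=1$ and write $b$ for the rescaled $L_0$. We assume $\eta\le1/1200$. The letters $c,C$ denote positive deterministic constants that do not depend on $t$ or $T$. Define
\[
p_t=\frac{g_t}{\sqrt{v_t}},\quad \phi_t=\sqrt{1-\frac{u_{t-1}}{u_t}},\quad
\theta_t=\sqrt{1-\frac{v_{t-1}}{v_t}},\quad z_t=\sqrt{\phi_t^2+\theta_t^2},\quad \alpha_t=\E_tz_t^2 .
\]
Then $\|p_t\|\le\theta_t\le1$ and $\|w_t-x_t\|=\rho\phi_t$. Assumption \ref{as1}, applied from both endpoints, gives
\begin{equation}\label{dist}
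\|g_t-s_t\|\le\big(b+\min\{\|s_t\|,\|g_t\|\}\big)(e^{\rho\phi_t}-1).
\end{equation}

\begin{lemma}\label{le1}
For $\|y-x\|\le1$,
\begin{equation}\label{taylor}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac34(b+\|\nabla f(x)\|)\|y-x\|^2 .
\end{equation}
Also $b+\|\nabla f(x)\|\le3(f(x)-f^*+b)$, and
\begin{equation}\label{comp}
cu_t\le v_t\le Cu_t,\qquad \alpha_t\le C(1+G_t)^2/u_{t-1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first two claims are standard. For (\ref{taylor}), integrate Assumption \ref{as1} along the segment and use $e^r-1-r\le\frac34r^2$ on $[0,1]$. A step of length $2/3$ against the gradient then gives $f(x)-f^*\ge(\|\nabla f(x)\|-b)/3$.

Since $e^{\rho\phi_t}-1\le(e^\rho-1)\phi_t$ and $\phi_t=\|s_t\|/\sqrt{u_t}$, inequality (\ref{dist}) yields
\[
\|g_t\|\le e^\rho(1+b/\epsilon)\|s_t\|,\qquad \|s_t\|\le e^\rho\big(\|g_t\|+b\|s_t\|/\sqrt{u_t}\big).
\]
The first bound gives $v_t\le Cu_t$. The second gives $\|s_t\|\le2e^\rho\|g_t\|$ whenever $u_t\ge4b^2e^{2\rho}$. Hence $u_t\le\max\{\epsilon^2,4b^2e^{2\rho}\}+4e^{2\rho}v_t\le Cv_t$. It follows that $z_t^2\le C\|s_t\|^2/u_{t-1}$, and Assumption \ref{as2} bounds $\alpha_t$.
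\end{IEEEproof}

We call a pair $(\mu,K)$ with $2\le\mu\le K$ \emph{admissible} if
\begin{equation}\label{adm}
\mu z_t\le1\quad\Longrightarrow\quad\|g_t-s_t\|\le K\phi_t(b+\theta_t\sqrt{v_t}).
\end{equation}

\begin{lemma}\label{le2}
(i) For every $m\ge1$, the pair $\mu=2+\rho/\ln(1+m)$, $K=m\mu$ is admissible. (ii) If $\chi=1$, the pair $\mu=2$, $K=2\sqrt{D_1}+2\rho$ is admissible.
\end{lemma}
\begin{IEEEproof}
(i) If $\mu z_t\le1$, then $\rho\phi_t\le\ln(1+m)$. By convexity, $e^{\rho\phi_t}-1\le m\rho\phi_t/\ln(1+m)\le K\phi_t$. Now use (\ref{dist}) and $\|g_t\|\le\theta_t\sqrt{v_t}$.

(ii) Here both $\|g_t\|$ and $\|s_t\|$ are at most $\theta_t\sqrt{v_t}$. If $\rho\phi_t\le1$, use (\ref{dist}) and $e^{\rho\phi_t}-1\le2\rho\phi_t$. Otherwise $\|g_t-s_t\|\le2\theta_t\sqrt{v_t}\le2\rho\phi_t\theta_t\sqrt{v_t}$.
\end{IEEEproof}

Fix an admissible pair, and set
\[
H=(\mu\sqrt{D_0}+Kb)^2/\epsilon,\qquad \kappa=be^\rho+H+\sqrt{D_1},\qquad F_t=f(x_t)-f^*+\kappa .
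\]
Then $F_t\ge1$ and $b+G_t\le3F_t$. Iteration $t$ is \emph{calm} if $4D_1\mu^2\alpha_t\le1$. It is \emph{risky} if it is not calm and $\mu\sqrt{D_1}G_t>3KF_t$. Both properties are determined by $\xi_1,\dots,\xi_{t-1}$.

\begin{lemma}\label{le3}
At a calm iteration,
\begin{equation}\label{calm}
-\E_t\langle\nabla f(x_t),p_t\rangle\le(2KG_t+H)\alpha_t-\frac{G_t^2}{4\sqrt{v_{t-1}}}.
\end{equation}
At every iteration that is not risky, $-\E_t\langle\nabla f(x_t),p_t\rangle\le7KF_t\alpha_t$. At every iteration, $-\langle\nabla f(x_t),p_t\rangle\le7KF_tz_t^2$ on the event $\mathcal A_t=\{\langle\nabla f(x_t),s_t\rangle\ge G_t^2/2\}$.
\end{lemma}
\begin{IEEEproof}
Let $B=\{\mu z_t>1\}$. On $B$ we have $\|p_t\|\le z_t\le Kz_t^2$. Outside $B$ we have $\theta_t\le1/2$, so $\sqrt{v_t/v_{t-1}}=(1-\theta_t^2)^{-1/2}\le1+\theta_t$. By (\ref{adm}), outside $B$,
\[
\Big\|p_t-\frac{s_t}{\sqrt{v_{t-1}}}\Big\|\le\theta_t^2+2K\phi_t\theta_t+\frac{Kb\phi_t}{\sqrt{v_{t-1}}}\le2Kz_t^2+\frac{Kbz_t}{\sqrt{v_{t-1}}}.
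\]
Combining the two cases,
\begin{equation}\label{path}
-\langle\nabla f(x_t),p_t\rangle\le2KG_tz_t^2+\one_{B^c}\frac{KbG_tz_t-\langle\nabla f(x_t),s_t\rangle}{\sqrt{v_{t-1}}}.
\end{equation}
On $\mathcal A_t$ the numerator is at most $K^2b^2z_t^2$. Since $\sqrt{v_{t-1}}\ge\epsilon$ and $2KG_t+H\le7KF_t$, the last claim follows.

The conditional probability of $B$ is at most $\mu^2\alpha_t$. At a calm iteration, Cauchy--Schwarz therefore gives
\[
\|\E_t[\one_Bs_t]\|\le(\sqrt{D_0}+\sqrt{D_1}G_t)\mu\sqrt{\alpha_t}\le\mu\sqrt{D_0\alpha_t}+G_t/2 .
\]
As $\E_ts_t=\nabla f(x_t)$, the last term of (\ref{path}) has conditional expectation at most
\[
\frac{(\mu\sqrt{D_0}+Kb)G_t\sqrt{\alpha_t}-G_t^2/2}{\sqrt{v_{t-1}}}\le H\alpha_t-\frac{G_t^2}{4\sqrt{v_{t-1}}}.
\]
This proves (\ref{calm}), and with it the second claim at calm iterations. If $t$ is neither calm nor risky, then $-\E_t\langle\nabla f(x_t),p_t\rangle\le G_t\sqrt{\alpha_t}\le2\mu\sqrt{D_1}G_t\alpha_t\le6KF_t\alpha_t$.
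\end{IEEEproof}

Our two potentials are
\[
Z_t=\frac{F_t^4}{u_{t-1}v_{t-1}},\qquad W_t=\frac{F_t^6}{u_{t-1}v_{t-1}} .
\]

\begin{lemma}\label{le4}
Let $(R_t,q)$ be $(Z_{t+1}/Z_t,4)$ or $(W_{t+1}/W_t,6)$. Then $R_t\le2(1-\phi_t^2)$ and
\begin{equation}\label{ratio}
R_t\le1-q\eta\langle\nabla f(x_t),p_t\rangle/F_t-z_t^2/5 .
\end{equation}
If $\eta K\le1/600$, then $\E_tR_t\le1-\alpha_t/8$ at every iteration that is not risky, and $R_t\le1-z_t^2/8$ on $\mathcal A_t$ at every iteration.
\end{lemma}
\begin{IEEEproof}
Let $Y=F_{t+1}/F_t-1$. By (\ref{taylor}), $|Y+\eta\langle\nabla f(x_t),p_t\rangle/F_t|\le\frac94\eta^2\theta_t^2$. Thus $|Y|\le4\eta\theta_t$ and $|qY|\le1/50$. The identity $R_t=(1+Y)^q(1-\phi_t^2)(1-\theta_t^2)$ gives the first bound. It also gives
\[
R_t\le e^{qY}(1-z_t^2/2)\le1+qY+q^2Y^2-z_t^2/4\le1-q\eta\langle\nabla f(x_t),p_t\rangle/F_t+(590\eta^2-\tfrac14)z_t^2,
\]
which implies (\ref{ratio}). The remaining claims follow from Lemma \ref{le3}, because $7q\eta K\le0.07<\frac15-\frac18$.
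\end{IEEEproof}

\begin{lemma}\label{le5}
Let $M\in(0,\infty]$ and $J_t=\one\{\sum_{k\le t}W_k\alpha_k\le M\}$. If $\E\sum_{t\ge1}J_tW_t\alpha_t<\infty$, then $\E[J_T\bar G_T]=O(r_T)$.
\end{lemma}
\begin{IEEEproof}
We first show that every iteration satisfies
\begin{equation}\label{desc}
\E_tF_{t+1}\le F_t-c\,G_t^2/\sqrt{u_{t-1}}+C\alpha_t+CW_t\alpha_t .
\end{equation}
At a calm iteration, (\ref{taylor}), (\ref{comp}) and (\ref{calm}) give
\begin{equation}\label{desc0}
\E_tF_{t+1}\le F_t-c\,G_t^2/\sqrt{u_{t-1}}+C(1+G_t)\alpha_t .
\end{equation}
Let $\delta>0$ be a small constant, and suppose that $1+G_t\le\delta\sqrt{u_{t-1}}$. By (\ref{comp}), the iteration is calm. Treating $G_t\le1$ and $G_t>1$ separately, (\ref{comp}) also gives $G_t\alpha_t\le\alpha_t+C\delta G_t^2/\sqrt{u_{t-1}}$. We fix $\delta$ so small that (\ref{desc0}) absorbs the last term.

Now suppose that $1+G_t>\delta\sqrt{u_{t-1}}$. Then $F_t\ge c\sqrt{u_{t-1}}$, so $W_t\ge cF_t^2$ by (\ref{comp}). At a calm iteration, (\ref{desc}) follows from (\ref{desc0}) and $1+G_t\le CW_t$. At any other iteration $\alpha_t\ge c$. Both $\E_tF_{t+1}-F_t$ and $G_t^2/\sqrt{u_{t-1}}$ are then at most $CF_t^2\le CW_t\alpha_t$. This proves (\ref{desc}).

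We finish along the lines of \cite{wang}. The sequence $J_t$ is predictable and non-increasing. Put
\[
N=\sum_{t\le T}J_t,\qquad \Sigma=\E\sum_{t\le N}\frac{G_t^2}{\sqrt{u_{t-1}}},\qquad U=\E\sqrt{u_N}.
\]
These quantities are finite, since there are finitely many sample sequences of length $T$. Multiply (\ref{desc}) by $J_t$, sum, and take expectations. We have $\sum_{t\le N}z_t^2\le\ln(u_Nv_N/\epsilon^4)$, so (\ref{comp}) and Jensen's inequality give $\Sigma\le C+C\ln(U/\epsilon)$.

Next let $S_t=\sqrt{u_t+(T-t)D_0}$. Then
\[
\E_tS_t\le\sqrt{S_{t-1}^2+D_1G_t^2}\le S_{t-1}+\frac{D_1G_t^2}{2\sqrt{u_{t-1}}}.
\]
Multiplying by $J_t$ and summing gives $U\le\sqrt{\epsilon^2+D_0T}+D_1\Sigma/2$. As the logarithm is sublinear, the two bounds imply $U\le C(1+\sqrt{D_0T})$ and $\Sigma\le C\ln(e+D_0T)$. By Cauchy--Schwarz,
\[
\E[J_T\bar G_T]\le T^{-1/2}\,\E\Big(\sum_{t\le N}G_t^2\Big)^{1/2}\le\sqrt{\Sigma U/T}=O(r_T).
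\]
\end{IEEEproof}

\section{Proof of Theorems \ref{th1} and \ref{th3}}

\subsection{The helix}
\begin{IEEEproof}[Proof of Theorem \ref{th1}]
Identify $\R^3$ with $\R\times\mathbb C$, with the real inner product. The screw motion $S_\tau(a,\zeta)=(a+\tau,e^{i\tau}\zeta)$ is an isometry. Denote its linear part by $O_\tau$ and its velocity field by $X(a,\zeta)=(1,i\zeta)$. For $\tau\in(0,1]$, let
\[
P=(0,1),\quad Q=(2\pi,-2),\quad \Delta_\tau=S_\tau P-P,\quad
e_P=\frac{Q-P}{\|Q-P\|},\quad e_Q=-\frac{\Delta_\tau}{\|\Delta_\tau\|}.
\]
We have $\|Q-P\|<7$ and $\tau\le\|\Delta_\tau\|\le\sqrt2\tau$. Since $\sin\tau\ge\frac56\tau$, the numbers
\[
\beta_P=\langle e_P,X(P)\rangle=\frac{2\pi}{\|Q-P\|},\qquad
\beta_Q=\langle e_Q,X(Q)\rangle=\frac{2\sin\tau-\tau}{\|\Delta_\tau\|}
\]
both lie in $[\frac25,1]$.

\emph{The loss.} For a smooth $h:\mathbb C\to\R$, put $\varphi(a,\zeta)=a+h(e^{-ia}\zeta)$ and $f_\tau=e^\varphi$. For every real $r$,
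\begin{equation}\label{equi}
f_\tau(S_rx)=e^rf_\tau(x),\qquad \nabla f_\tau(S_rx)=e^rO_r\nabla f_\tau(x).
\end{equation}
At a point with $a\in2\pi\mathbb Z$,
\[
\nabla f_\tau(a,\zeta)=f_\tau(a,\zeta)\big(1-\langle\nabla h(\zeta),i\zeta\rangle,\ \nabla h(\zeta)\big).
\]
This equals a given vector $y=(y_a,y_\zeta)$ with $\beta=\langle y,X(a,\zeta)\rangle>0$ if $h(\zeta)=\ln\beta-a$ and $\nabla h(\zeta)=y_\zeta/\beta$. Thus the requirements
\begin{equation}\label{jets}
\nabla f_\tau(P)=e_P,\qquad\nabla f_\tau(Q)=e_Q
\end{equation}
are met by prescribing $h$ and $\nabla h$ at $\zeta=1$ and $\zeta=-2$, with data bounded uniformly in $\tau$. Take a smooth bump that is supported in the unit disc and equals $1$ near $0$. Multiply the two affine functions with these data by its translates to $1$ and $-2$, and let $h$ be their sum. Then (\ref{jets}) holds, $h$ vanishes for $|\zeta|\ge3$, and its $C^2$ norm is bounded by an absolute constant.

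For $|\zeta|>3$ we have $\varphi=a$. For $|\zeta|\le3$, the norms of $\nabla\varphi$ and $\nabla^2\varphi$ are bounded by absolute constants, and $\langle\nabla\varphi,X\rangle=1$ gives $\|\nabla\varphi\|\ge1/4$. Hence, for an absolute constant $\Lambda$,
\[
\|\nabla^2f_\tau\|\le f_\tau\big(\|\nabla\varphi\|^2+\|\nabla^2\varphi\|\big)\le\Lambda\|\nabla f_\tau\|\quad\text{on }\R^3 .
\]

\emph{The trajectory.} Let $\vartheta=\sqrt{1-e^{-2\tau}}$. Run Algorithm \ref{alg} on $\epsilon\vartheta e^\tau f_\tau$ from $x_1=P$ with
\[
\rho'=\|Q-P\|/\vartheta,\qquad \eta'=\sqrt{1+\chi}\,\|\Delta_\tau\|/\vartheta .
\]
We claim that $x_{t+1}=S_{t\tau}P$, $u_t=\epsilon^2e^{2t\tau}$ and $v_t=(1+\chi)u_t$ for all $t\ge0$. This holds at $t=0$. Assume it at $t-1$, and write $S=S_{(t-1)\tau}$ and $O=O_{(t-1)\tau}$. By (\ref{equi}) and (\ref{jets}), $s_t=\epsilon\vartheta e^{t\tau}Oe_P$. So $u_t=\epsilon^2e^{2t\tau}$ and $w_t=SP+O(Q-P)=SQ$. In turn $g_t=\epsilon\vartheta e^{t\tau}Oe_Q$, $v_t=(1+\chi)u_t$, and $x_{t+1}=SP+O\Delta_\tau=S_{t\tau}P$. This proves the claim, and $G_t=e^{(t-1)\tau}G_1$.

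\emph{The parameters.} Take $C_1=\max\{7,17\Lambda^2\}$. The hypotheses give $\rho/\eta\ge7$. The ratio $\rho'/\eta'$ is continuous in $\tau$, is below $7$ at $\tau=1$, and tends to infinity as $\tau\to0$. Choose $\tau$ with $\rho'/\eta'=\rho/\eta$, and let $\lambda=\eta/\eta'=\rho/\rho'$. Since
\[
\eta'\rho'\le\frac{14\tau}{1-e^{-2\tau}}\le\frac{14}{1-e^{-2}}<17,
\]
we get $\lambda^2\ge\eta\rho/17\ge\Lambda^2/L_1^2$. Rescaling by $\lambda$ as in Appendix \ref{appA} gives the required loss.
\end{IEEEproof}

\subsection{The hidden samples}
Let $\psi(y)=\cosh^{-2}y$. Then $\psi'=-2\psi\tanh y$, $|\psi''|\le4\psi$ and $\psi(y)\le4e^{-2y}$. For $n\ge3$, we define on $\R^2$
\[
n-2\text{ \emph{common} losses }-e^a\psi(y),\qquad\text{two \emph{rare} losses }30n\,e^a\psi(y\mp2).
\]

\begin{lemma}\label{le6}
This instance satisfies Assumptions \ref{as1} and \ref{as2} with $(L_0,L_1)=(0,145)$ and $(D_0,D_1)=(0,2000n)$. Moreover $\|\nabla f\|\ge f\ge2e^a\Psi(y)>0$, where $\Psi(y)=\psi(y-2)+\psi(y+2)$.
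\end{lemma}
\begin{IEEEproof}
Every sample loss $h$ has $|h|\le\|\nabla h\|\le\sqrt5|h|$ and $\|\nabla^2h\|\le5|h|$. Since $\ln\psi$ is $2$-Lipschitz, $\psi\le\frac12e^4\Psi\le28\Psi$. Therefore $\partial_af=f\ge2e^a\Psi$, and $\|\nabla^2f\|\le5\cdot58\,e^a\Psi\le145\|\nabla f\|$. Finally, $\E_\xi\|\nabla f(\cdot,\xi)\|^2\le5(28^2+900n)e^{2a}\Psi^2\le2000n\|\nabla f\|^2$.
\end{IEEEproof}

Let $\chi=0$. A \emph{state} $(a,y,u,v)$ lists the iterate and the accumulators before a step, and a superscript $+$ denotes values after it. Write $A=e^a$ and
\[
I_1=(|y|-\tfrac12)A,\qquad I_2=A/20-\eta\sqrt v,\qquad I_3=\eta\sqrt v-6A .
\]
Given a constant $U_*\ge1$, the state is \emph{good} if $I_1,I_2,I_3\le0$, $v\le4u$ and $u\le U_*nA^2/\eta^2$.

\begin{lemma}\label{le7}
There are absolute constants $U_*,K_*,n_0$ with the following property. Let $n\ge n_0$, $\eta^2\le1/n$, $\eta\rho=K_*\ln n/\sqrt n$ and $N=\lceil64/\eta^2\rceil$. Start from a good state with $A=A_0$. If at most $4N/n$ of the next $N$ samples are rare, then a good state with $A\ge4A_0$ is reached within $N$ steps.
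\end{lemma}
\begin{IEEEproof}
We choose $U_*$, then $K_*$, then $n_0$. All other constants in this proof are absolute. Follow the run until $A\ge4A_0$ or $N$ steps have been taken. In these steps, $\|s\|^2=O(A_0^2)$ for a common sample and $\|s\|^2=O(n^2A_0^2)$ for a rare one. The total increase of $u$ is thus at most $U_*nA_0^2/\eta^2$ for a suitable $U_*\ge1$. Hence, before and after every step,
\begin{equation}\label{ubound}
u\le2U_*nA_0^2/\eta^2 .
\end{equation}
We prove by induction that the states also satisfy
\begin{equation}\label{inv}
A\ge A_0/2,\qquad|y|\le1,\qquad A/30\le\eta\sqrt v\le7A,\qquad v\le4u .
\end{equation}
This holds initially. Consider a step from a state that satisfies (\ref{inv}).

\emph{A common step.} Here $s=-A\psi(y)(1,-2\tanh y)$. The perturbation has length at most $\rho\sqrt5A/\sqrt u\le135\eta\rho$, which is at most $1/10$ for large $n_0$. So $w=(a-\delta,y')$ with $0\le\delta\le1/10$ and $y'=y+2\delta\tanh y$. The number $y'$ has the sign of $y$, and $|y|\le|y'|\le1.2|y|$. Therefore
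\[
g=-k(1,-2\tanh y'),\qquad k=e^{a-\delta}\psi(y')\in[A/4,A].
\]
The sample loss is $(0,5)$-smooth, so $\|g\|\le e^{1/2}\|s\|$ and $v^+\le4u^+$. The update is
\[
a^+=a+\Delta,\qquad y^+=y-2\Delta\tanh y',\qquad \Delta=\eta k/\sqrt{v^+}\le30\eta^2\le1/5 .
\]
Since $|y|\le2|\tanh y'|\le2.4|y|$, we have $|y^+|\le(1-\Delta)|y|$, and so $|y^+|A^+\le|y|A$. From $k^2\le\|g\|^2\le5k^2$ we get
\[
\eta(\sqrt{v^+}-\sqrt v)=\frac{\eta\|g\|^2}{\sqrt{v^+}+\sqrt v}\in[\Delta A/8,\ 5\Delta A],
\qquad A^+-A\in[\Delta A,\ 2\Delta A].
\]
Consequently each $I_j$ decreases by at least $(A^+-A)/80$. Also $\eta\sqrt{v^+}\le8A$, so $\Delta\ge\eta^2/32$.

\emph{A rare step.} By symmetry, let the loss be $30ne^a\psi(y-2)$. Then $s=30nA\psi(y-2)(1,\sigma)$ with $\sigma=2\tanh(2-y)\ge3/2$. Thus $w=(a+\delta,y+\sigma\delta)$, where (\ref{ubound}) and (\ref{inv}) give
\[
\delta=\frac{30\rho nA\psi(y-2)}{\sqrt{u^+}}\ge\frac{15\psi(3)}{\sqrt{2U_*}}\,\eta\rho\sqrt n=\ln n
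\]
for the choice $K_*=\sqrt{2U_*}/(15\psi(3))$. It follows that
\[
\|g\|\le30\sqrt5\,nAe^\delta\cdot4e^{-2(y-2+\sigma\delta)}=O(nAe^{-2\delta})=O(A/n).
\]
For large $n_0$ we obtain $\|g\|\le A\le\|s\|$, so again $v^+\le4u^+$. The iterate moves by at most $30\eta^2$, and $\eta\sqrt v$ increases by at most $30\eta^2A$. Hence $A$ and each $I_j$ change by $O(\eta^2A_0)$.

\emph{Summation.} There are $O(1/(n\eta^2))$ rare steps. Adding the changes over all steps so far gives
\begin{equation}\label{sum}
A\ge A_0-O(A_0/n),\qquad I_j\le-(A-A_0)/80+O(A_0/n).
\end{equation}
For large $n_0$ this implies the first three conditions in (\ref{inv}), which completes the induction. Over $N$ steps, $a$ would increase by at least $2-O(1/n)>\ln4$. So the level $A\ge4A_0$ is reached. At that moment, (\ref{ubound}), (\ref{inv}) and (\ref{sum}) show that the state is good.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th3}]
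If $D_1<2000n_0$, then $\Gamma$ is bounded below by an absolute constant, and Theorem \ref{th1} applies when $C_2$ is large.

Otherwise, let $n=\lfloor D_1/2000\rfloor$, and choose $\lambda$ so that $\eta'=\eta/\lambda$ and $\rho'=\rho/\lambda$ satisfy $\eta'\rho'=K_*\ln n/\sqrt n$. Since $\ln n/\sqrt n=O(\Gamma)$, a large $C_2$ ensures $\lambda\ge145/L_1$. In particular $\eta'\le\eta L_1\le n^{-1/2}$, so Lemma \ref{le7} applies to $(\eta',\rho')$.

The initial point $(\ln(\eta'\epsilon),0)$ gives a good state. After any stopping time, the expected number of rare samples among the next $N$ is $2N/n$. By Markov's inequality, the hypothesis of Lemma \ref{le7} then holds with conditional probability at least $1/2$. So, with probability at least $2^{-j}$, a good state with $A\ge4^j\eta'\epsilon$ occurs within $jN$ steps. Lemma \ref{le6} yields
\[
\E\bar G_T\ge\frac{2\psi(3)\eta'\epsilon}{T}\,2^{\lfloor(T-1)/N\rfloor}\ge ce^{cT}
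\]
for some $c>0$. Rescaling by $\lambda$ restores the parameters $(\eta,\rho)$ and makes the instance $(0,L_1)$-smooth.
\end{IEEEproof}

\section{Proof of Theorems \ref{th2} and \ref{th4}}\label{appC}
We return to the normalization and notation of Appendix \ref{appA}.

\begin{IEEEproof}[Proof of Theorem \ref{th4}]
In case (a), use Lemma \ref{le2}(i) with $m=\sqrt{D_1}$, so that $K=2\sqrt{D_1}+\rho/\Gamma$. In case (b), use Lemma \ref{le2}(ii). In both cases $\eta K\le4c_0=1/600$ and $K\ge\mu\sqrt{D_1}$. Since $G_t\le3F_t$, no iteration is risky. Lemma \ref{le4} gives $\E\sum_tW_t\alpha_t\le8W_1$, and we apply Lemma \ref{le5} with $M=\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th2}]
Use Lemma \ref{le2}(i) with $m=1$. Then $K=\mu=2+\rho/\ln2$ and $\eta K\le1/600$.

Consider a risky iteration. By definition $G_t>3F_t/\sqrt{D_1}\ge3$. It is not calm, so (\ref{comp}) gives $G_t\ge c\sqrt{u_{t-1}}$. Hence $Z_t\ge Z_*$ for a constant $Z_*>0$. The variable $\langle s_t,\nabla f(x_t)\rangle/G_t$ has conditional mean $G_t$ and second moment at most $(D_0+D_1)G_t^2$. By Cauchy--Schwarz, $\mathcal A_t$ has conditional probability at least $\pi_0=1/(4(D_0+D_1))$.

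On $\mathcal A_t$ we have $\|s_t\|\ge G_t/2$, so $\phi_t\ge c$. We also have $1-\phi_t^2\le4u_{t-1}/G_t^2\le Cu_{t-1}/F_t^2\le CZ_t^{-1/2}$. By Lemma \ref{le4}, there is a constant $\gamma\in(0,1)$ such that, at every risky iteration,
\begin{equation}\label{drop}
Z_{t+1}/Z_t\le\min\{1-\gamma,\ CZ_t^{-1/2}\}\qquad\text{on }\mathcal A_t .
\end{equation}

\emph{Step 1: almost surely, $Z_t$ does not tend to infinity.} Choose $\nu\in(0,1]$ with $2^\nu(1-\pi_0)<1$. At a risky iteration, (\ref{drop}) and $Z_{t+1}\le2Z_t$ give
\[
\E_t(Z_{t+1}/Z_t)^\nu\le2^\nu(1-\pi_0)+(CZ_t^{-1/2})^\nu ,
\]
which is at most $1$ when $Z_t$ is at least some constant $Z^*$. At other iterations, $\E_t(Z_{t+1}/Z_t)^\nu\le1$ by Lemma \ref{le4} and Jensen's inequality. For each $t_0$, the process $(Z_t^\nu)_{t\ge t_0}$, stopped when $Z_t<Z^*$, is thus a non-negative supermartingale. It is almost surely bounded. A union over $t_0$ proves the claim.

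\emph{Step 2: almost surely, finitely many iterations are risky.} Choose $k$ with $\pi_0(1-\gamma/2)^{-k}\ge2$, and let $V_t=(Z_*+Z_t)^{-k}$. This is a convex decreasing function of $Z_t$, so $\E_tV_{t+1}\ge V_t$ when $t$ is not risky. When $t$ is risky, (\ref{drop}) and $Z_t\ge Z_*$ give $Z_*+Z_{t+1}\le(1-\gamma/2)(Z_*+Z_t)$ on $\mathcal A_t$. Hence $\E_tV_{t+1}\ge2V_t$. Therefore $V_t$ is a bounded submartingale and $\E\sum_{t\text{ risky}}V_t\le Z_*^{-k}$. It converges almost surely, and its limit is positive by Step 1. So the sum has finitely many terms almost surely.

\emph{Step 3: the rate.} Lemma \ref{le4} and $\alpha_t\le2$ imply
\[
\E_tW_{t+1}\le W_t-W_t\alpha_t/8+2W_t\one\{t\text{ is risky}\}.
\]
We use the Robbins--Siegmund theorem \cite{robbins}: if non-negative adapted sequences satisfy $\E_tY_{t+1}\le Y_t-a_t+b_t$, then $\sum_ta_t<\infty$ almost surely on the event $\{\sum_tb_t<\infty\}$. Together with Step 2, it shows that $\Xi=\sum_tW_t\alpha_t$ is finite almost surely.

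For finite $M$, the hypothesis of Lemma \ref{le5} holds because $\sum_tJ_tW_t\alpha_t\le M$. Thus $\E[\one\{\Xi\le M\}\bar G_T]=O(r_T)$. Taking $\Omega_\delta=\{\Xi\le M\}$ with $M$ large proves the first claim. It also follows that
\[
\E\Big[\one\{\Xi\le M\}\sum_{j\ge1}j^{-2}2^{j/4}\bar G_{2^j}\Big]<\infty
\]
for every finite $M$. Hence $\bar G_{2^j}=O(j^22^{-j/4})$ almost surely. Since $\bar G_T\le2\bar G_{2^j}$ for $2^{j-1}<T\le2^j$, the second claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{pr1}]
Take $D_0=0$, $D_1=1$ and any admissible pair. If $f$ is convex, monotonicity of the gradient gives $\langle s_t,g_t\rangle\ge\|s_t\|^2\ge0$. If $d=1$ and $s_tg_t<0$, then $f'$ vanishes between $x_t$ and $w_t$. Assumption \ref{as1}, applied from that zero, gives $G_t\le be^\rho\phi_t\le F_t\phi_t$. In all cases $-\langle\nabla f(x_t),p_t\rangle\le F_tz_t^2$. By (\ref{ratio}), $W_{t+1}\le(1-\alpha_t/8)W_t$. Lemma \ref{le5} with $M=\infty$ completes the proof.
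\end{IEEEproof}

\end{document}
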